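\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Poincar\'e--Bendixson Theorem for Minimizers\\
of Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-time behavior of minimizers of scalar autonomous
Lagrangians $K(q(t),\dot q(t))+W(q(t),q(t-\tau))$ for which the mixed derivative
of $W$ does not vanish. Every bounded recurrent minimizer is periodic, the least
long-run mean cost is attained by a periodic function, and solutions on long
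intervals follow periodic turnpikes. No symmetry, no convexity in the state and
no smallness of the delay are assumed. Recurrence does not imply periodicity for
Euler--Lagrange extremals, nor for minimizers of problems with two delays or with
second derivatives.
\end{abstract}

% ------------------------

\section{Introduction}

For a regular autonomous variational problem in one unknown function, Noether's
theorem settles the qualitative theory. Energy is conserved, extremals run along
level curves in a plane, and every recurrent extremal is constant or periodic.
One would like to know how much of this survives a time delay. Constants of
motion with delay were proposed in \cite{FT}. Frederico, Odzijewicz and Torres
\cite{FOT} observed that they require a restriction of the class of extremals,
and imposed a DuBois--Reymond condition. The law obeyed by all smooth extremals
is a differential-difference relation \cite{DKM}, which amounts to an energy with
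an integral correction (cf.\ \cite{Vinter}). One such law cannot make an
infinite-dimensional problem planar, and quasi-periodic extremals do exist.

We prove that the classical conclusion is recovered if one restricts to
\emph{minimizers}. For Lagrangians $K(q(t),\dot q(t))+W(q(t),q(t-\tau))$ with
$\partial_1\partial_2W\neq0$, under standard convexity and growth conditions,
every bounded recurrent minimizer is periodic. In particular, some periodic
function has the least mean cost among all functions. If no constant has this
least cost, then solutions of the fixed-endpoint problem are close to optimal
periodic functions except during a total time that is bounded independently of
the horizon. The substantial case is $\partial_1\partial_2W>0$, where the delay
favors oscillation and competes with the cost of motion.

The closest earlier result is the theorem of Leizarowitz and Mizel \cite{LM} on
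periodic minimizers of second-order problems without delay, developed further by
Marcus and Zaslavski \cite{MZ1,MZ2}. There the state $(q,\dot q)$ already lies in
a plane, and two minimizers can be exchanged where they cross. With a delay the
state is a function, and that argument is not available. Periodicity and symmetry
results for other nonlocal energies concern special interactions; they use tools
such as reflection positivity or rearrangement
\cite{Muller,GLL,CCM,DPPS}. Mallet-Paret and Sell \cite{MPS} proved a
Poincar\'e--Bendixson theorem for retarded equations with monotone feedback. Our
Euler--Lagrange equation has both retarded and advanced terms, and the analogue
of their theorem is false for it. We know of no earlier periodicity theorem for
the present class of problems.

The proof unfolds the difference of two minimizers onto $\R\times\Z$. Minimality
forces its nodal domains to be consecutive translates of a single one. This
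attaches a continuous antisymmetric sign to any two minimizers that take the same
value at the same time. Winding numbers built from that sign then do the work of
the Jordan curve theorem. We borrow the idea of exchanging pieces of minimizers
from \cite{AD}, the bounded excess estimates from \cite{Leiz}, and the notion of a
static curve from \cite{Mane}. The study of nodal sets on a covering space was
suggested by the linear theory of Aharonov--Bohm ground states \cite{HHHO}.

Section~\ref{sec:prelim} formulates the problem and collects the basic estimates.
Section~\ref{sec:example} shows by an example that Noether's conservation law
does not imply periodicity. The main results are the periodicity theorem
(Theorem~\ref{thm:main}) in Section~\ref{sec:MR} and the turnpike theorem
(Theorem~\ref{thm:turnpike}) in Section~\ref{sec:turnpike}.

% ------------------------

\section{Preliminaries}
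\label{sec:prelim}

For real-valued $q$ put
\begin{equation}
\label{eq:J}
L[q](t)=K(q(t),\dot q(t))+W(q(t),q(t-\tau)),\qquad
J[q;a,b]=\int_a^bL[q](t)\,dt.
\end{equation}
The basic problem, for $T\geq\tau$ and a continuous history $\delta$, is
\begin{equation}
\label{eq:P}
J[q;0,T]\longrightarrow\min,\qquad q=\delta\ \text{on }[-\tau,0],\qquad q(T)=\xi,
\end{equation}
with $q$ absolutely continuous on $[0,T]$. We write $\partial_i$ for the
derivative in the $i$th argument. After adding constants to $K$ and $W$ if
necessary, we assume the following throughout.
\begin{itemize}
\item[(H1)] $K\in\mathcal{C}^3(\R^2)$, $\partial_2^2K>0$, and
$K(x,v)\geq\theta(|v|)\geq0$, where $\theta(r)/r\to\infty$ as $r\to\infty$.
For each $R$ there is $C_R$ with $|\partial_1K(x,v)|\leq C_R(1+K(x,v))$ for $|x|\leq R$.
\item[(H2)] $W\in\mathcal{C}^2(\R^2)$ and $W(x,y)\geq\psi(|x|)\geq0$, where
$\psi(r)\to\infty$ as $r\to\infty$.
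\item[(H3)] $\partial_1\partial_2W$ has no zeros.
\end{itemize}
We rescale time so that $\tau=1$. Translations are denoted by
$S_sq=q(\cdot+s)$, and $Lip_R$ is the set of Lipschitz functions with
$|q|,|\dot q|\leq R$. The letter $C$ denotes constants that depend only on $K$,
$W$ and the bounds in force.

\begin{definition}[Minimizers and recurrence]
Let $I$ be an interval of length at least one. Let $q$ be continuous on
$I\cup(I-1)$ and locally absolutely continuous on $I$, with $L[q]$ locally
integrable. We call $q$ a minimizer on $I$ if $J[q;a,b]\leq J[\tilde q;a,b]$
whenever $[a,b]\subset I$ and $\tilde q$ is a function of the same class that
equals $q$ outside $(a,b-1)$. A function $q$ on $\R$ is recurrent if
$S_{t_n}q\to q$ locally uniformly for some $t_n\to+\infty$.
\end{definition}

Solutions of \eqref{eq:P} are minimizers on $[0,T]$. Almost periodic functions
are recurrent. Constants are counted as periodic functions.

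\begin{lemma}[Regularity and uniform bounds]
\label{lem:reg}
\emph{(a)} Let $q$ be a minimizer on an interval $I$ of length at least two, with
$|q|\leq R$. On $I\cap(I-1)$ it is of class $\mathcal{C}^2$, satisfies
$|\dot q|+|\ddot q|\leq C$, and solves the Euler--Lagrange equation with time
delay (cf.\ \cite{Hughes})
\begin{equation}
\label{eq:EL}
\frac{d}{dt}\partial_2K(q,\dot q)=\partial_1K(q,\dot q)
+\partial_1W(q(t),q(t-1))+\partial_2W(q(t+1),q(t)).
\end{equation}
\emph{(b)} Problem \eqref{eq:P} has a solution. If $|\delta|,|\xi|\leq R$, then
every solution satisfies $|q|\leq C$, with $C$ independent of $T$.
\end{lemma}

\begin{proof}
(a) Let $[s,s+2]\subset I$. Comparison with the affine interpolant on $[s,s+1]$
gives $\int_s^{s+1}K(q,\dot q)\,dt\leq C$. Take a Lipschitz variation $h$
supported in $[s,s+1]$, with $\dot h=0$ where $|\dot q|>N$. By (H1) and
Gronwall's inequality, the difference quotients of $K$ are dominated by a
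multiple of $1+K(q,\dot q)$, so the first variation exists and vanishes. Since
$N$ is arbitrary, the DuBois--Reymond lemma gives \eqref{eq:EL} in integral form
on $[s,s+1]$. The right-hand side is bounded in $L^1$, and $|\dot q|\leq C$ on a
set of positive measure. Hence $|\partial_2K(q,\dot q)|\leq C$. The inequality
$v\,\partial_2K(x,v)\geq\theta(|v|)-K(x,0)$ now bounds $\dot q$. Since
$\partial_2^2K>0$, the velocity is a $\mathcal{C}^2$ function of $q$ and
$\partial_2K(q,\dot q)$. The remaining assertions follow.

(b) Existence follows by the direct method. Put $B=K(0,0)+W(0,0)+1$. By (H1) and
(H2) there is $R_1\geq R$ such that $J[q;n-1,n]\leq B$ implies $|q|\leq R_1$ on
$[n-1,n]$. Call an integer $n\in[0,T-1]$ tame if $|q|\leq R_1$ on $[n-1,n]$. Zero
is tame. For tame $n$, let $s+1$ be the next tame integer, or let $s=T$ if there
is none. If $s>n$, then $s-n\geq1$. Compare $q$ on $[n,s]$ with the broken line
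that has the same endpoints and vanishes on $[n+\frac12,s-\frac12]$. This gives
\[
B(s-n-2)\leq J[q;n,s]\leq(B-1)(s-n)+C.
\]
Thus $s-n$, $J[q;n,s]$ and $\int_n^s|\dot q|\,dt$ are bounded, and so is $q$.
\end{proof}

\begin{definition}[Extremals, least mean cost and excess]
An extremal is a $\mathcal{C}^2$ solution of \eqref{eq:EL} on $\R$ with $q$ and
$\dot q$, and hence $\ddot q$, bounded. Let $e$ be the infimum of the mean value
of $L[p]$ over all periodic Lipschitz functions $p$, of all periods. Let $\PP$ be
the set of those $p$ for which the mean equals $e$. The excess of $q$ on $[a,b]$ is
\[
E[q;a,b]=J[q;a,b]-e\,(b-a).
\]
\end{definition}

At this point we do not know that $\PP$ is nonempty.

Put $\|q\|=\int_{-1}^1(|q|+|\dot q|)\,dt$ and $\chi(t)=\max\{0,\min\{t,1\}\}$.
The \emph{splice} from $q$ to $\tilde q$ at time $s$ is
$\hat q=q+\chi(\cdot-s)(\tilde q-q)$. It equals $q$ before $s$ and $\tilde q$
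after $s+1$. Since $K$ and $W$ are locally Lipschitz, for $q,\tilde q\in Lip_R$
we have
\begin{equation}
\label{eq:splice}
\int_s^{s+2}\bigl|L[\hat q]-L[\tilde q]\bigr|\,dt\leq C\,\|S_s(q-\tilde q)\|.
\end{equation}
Now take finitely many functions $q_i\in Lip_R$ on $[a_i-1,b_i+1]$, with
$b_i-a_i\geq2$, indexed cyclically. Place the intervals $[a_i,b_i]$ end to end,
splice at the junctions, and repeat periodically. A periodic function has
nonnegative excess over a period. We obtain the \emph{cycle inequality}
\begin{equation}
\label{eq:cycle}
\sum_iE[q_i;a_i,b_i]\geq-C\sum_i\|S_{b_i}q_i-S_{a_{i+1}}q_{i+1}\|.
\end{equation}

\begin{lemma}[Bounded excess]
\label{lem:excess}
\emph{(a)} If $q$ is a minimizer on $I$, $|q|\leq R$, and $[a-1,b+2]\subset I$,
then $|E[q;a,b]|\leq C$.

\emph{(b)} Every locally absolutely continuous $q$ on $[-1,\infty)$ satisfies
$\liminf_{T\to\infty}J[q;0,T]/T\geq e$.
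\end{lemma}

\begin{proof}
Let $q^T$ solve \eqref{eq:P} with zero data and let $m(T)=J[q^T;0,T]$. The
functions $q^T$ are uniformly bounded. Joining two bounded functions by an affine
piece of unit duration costs at most $C$.

Joining a periodic function to zero at both ends shows that
$\limsup m(T)/T\leq e$. Doing the same with pieces of $q^{NT}$, and using
$L\geq0$, gives $m(T)\leq J[q^{NT};jT,(j+1)T]+C$ for $T\geq3$ and $0\leq j<N$.
Summing over $j$ and letting $N\to\infty$, we find $m(T)\leq eT+C$.

In (a) we may suppose $b-a\geq6$, by Lemma~\ref{lem:reg}(a). The lower bound is
\eqref{eq:cycle} with one piece. For the upper bound, insert a translate of
$q^{b-a-3}$ on $[a+1,b-2]$ and join it to $q$ on both sides. The lower bound,
applied to $q^T$, also gives $m(T)\geq eT-C$.

For (b), suppose the lower limit $e'$ is finite, and fix $B>e'$. Choose integers
$N_k\to\infty$ with $J[q;0,N_k]/N_k\to e'$. Let $n_k\leq N_k$ be the last integer
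with $J[q;n_k-1,n_k]\leq B$. Then $n_k\to\infty$, and
$J[q;0,n_k]/n_k\leq J[q;0,N_k]/N_k$ for large $k$. As $q$ is bounded on
$[n_k-1,n_k]$ uniformly in $k$, joining to zero gives
$m(n_k+2)\leq J[q;0,n_k]+O(1)$. Hence $e\leq e'$.
\end{proof}

% ------------------------

\section{Recurrent Euler--Lagrange extremals with time delay need not be periodic}
\label{sec:example}

Along an extremal put $f(t)=\partial_2W(q(t),q(t-1))\,\dot q(t-1)$.
Equation \eqref{eq:EL} gives
\[
\frac{d}{dt}\bigl(L[q]-\dot q\,\partial_2K(q,\dot q)\bigr)=f(t)-f(t+1).
\]
The constant of motion associated with time translations is therefore
\begin{equation}
\label{eq:energy}
L[q](t)-\dot q(t)\,\partial_2K(q(t),\dot q(t))+\int_t^{t+1}f(s)\,ds
\end{equation}
(cf.\ \cite{DKM,Vinter}). The DuBois--Reymond condition of \cite{FOT} asks that
\eqref{eq:energy} be constant without its last term. This is the additional
restriction that $f$ have period one.

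Consider
\begin{equation}
\label{eq:ex}
K=\tfrac12v^2,\qquad W=\lambda xy+U(x)+U(y),\qquad
\lambda=\tfrac{4\pi^2}{9},\qquad U(x)=\max\{|x|-2,0\}^4.
\end{equation}
Hypotheses (H1)--(H3) hold. For $|q|\leq2$, equation \eqref{eq:EL} reads
$\ddot q(t)=\lambda(q(t-1)+q(t+1))$. It is solved by $\cos\omega t$ when
$\omega^2+2\lambda\cos\omega=0$. One root is $\omega_1=2\pi/3$. Along
$\cos\omega_1t$ we have
$L[q]-\dot q^2=\lambda(-\frac12+\frac{\sqrt3}{4}\sin2\omega_1t)$, so the integral
in \eqref{eq:energy} is needed even for analytic extremals.

A change of sign gives another root $\omega_2\in(3\pi/4,\pi)$. If
$\omega_2=r\pi$ with $r$ rational, then $\cos r\pi=-9r^2/8$ is rational. This is
impossible, because the only rational cosines of rational multiples of $\pi$ are
$0,\pm\frac12,\pm1$ \cite{Niven}. Therefore
\begin{equation}
\label{eq:qp}
q(t)=\cos\omega_1t+\cos\omega_2t
\end{equation}
is a recurrent extremal that is not periodic.

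% ------------------------

\section{Periodicity theorem with time delay for minimizers}
\label{sec:MR}

\subsection{Static extremals}

\begin{definition}[Static extremal]
\label{def:static}
An extremal $x$ is static if there are $R$ and periodic functions
$p_n\in Lip_R$, with periods $T_n\to\infty$, such that $E[p_n;0,T_n]\to0$ and
$p_n\to x$ in $W^{1,1}_{\mathrm{loc}}(\R)$.
\end{definition}

The periods need not be least periods. For $a<b$, the restriction of $p_n$ to
$[b,a+T_n]$ leads from the end of $x|_{[a,b]}$ back to its beginning, and
\begin{equation}
\label{eq:return}
E[p_n;b,a+T_n]\longrightarrow-E[x;a,b].
\end{equation}
By \eqref{eq:cycle} and \eqref{eq:return}, the excess of a static extremal is
bounded above and below. In particular, \emph{a periodic static extremal belongs
to $\PP$}.

Recall that a point $x$ of a compact translation-invariant set $M$ is
\emph{chain recurrent in $M$} if, for all $\varepsilon,T>0$, there are $k\geq1$,
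points $x=y_0,\dots,y_k=x$ of $M$, and times $t_i\geq T$ with
$\operatorname{dist}(S_{t_i}y_{i-1},y_i)<\varepsilon$.

\begin{lemma}[Limits of almost closed arcs]
\label{lem:loops}
Let $q_n$ solve \eqref{eq:EL} on $[-r_n,T_n+r_n]$, where $r_n,T_n\to\infty$, with
$q_n,\dot q_n,\ddot q_n$ uniformly bounded. Suppose that $q_n$ and $S_{T_n}q_n$
converge locally uniformly to the same function $x$, and that
$E[q_n;0,T_n]\to0$. Then there is a translation-invariant set $M$ of static
extremals, compact in $\mathcal{C}^1_{\mathrm{loc}}(\R)$, such that $x\in M$ and
$x$ is chain recurrent in $M$.
\end{lemma}

\begin{proof}
Close $q_n|_{[0,T_n]}$ by a splice to get a $T_n$-periodic function
$p_n\in Lip_C$. The assumed convergences hold in $\mathcal{C}^1_{\mathrm{loc}}$.
Thus $p_n-q_n\to0$ in $W^{1,1}(-r,T_n+r)$ for each fixed $r$, and
$E[p_n;0,T_n]\to0$.

Let $M$ consist of all subsequential limits of sequences $S_{t_n}p_n$ in the
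compact metrizable space $Lip_C$ with locally uniform convergence. This set is
compact and invariant, and contains $x$. We may always take $t_n\in[0,T_n]$. A
limit of $S_{t_n}p_n$ is then a $\mathcal{C}^1_{\mathrm{loc}}$ limit of
$S_{t_n}q_n$, so it is a static extremal. Second derivatives are uniformly
bounded on $M$, so the two topologies agree there.

By compactness, $\sup_t\operatorname{dist}(S_tp_n,M)\to0$. Divide $[0,T_n]$ into
steps with lengths in $[T,2T]$. Replace the corresponding translates of $p_n$ by
nearest points of $M$, using $x$ at both ends. For large $n$ this is the required
chain, because translation is uniformly continuous on $[0,2T]\times Lip_C$.
\end{proof}

One of the two signs in (H3) is elementary.

\begin{lemma}[Negative mixed derivative]
\label{lem:neg}
If $\partial_1\partial_2W<0$, then every static extremal is constant.
\end{lemma}

\begin{proof}
Choose $W_1,W_2$ with $W_i'(x)=\partial_iW(x,x)$ and $W_1(x)+W_2(x)=W(x,x)$. The
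function $W(x,y)-W_1(x)-W_2(y)$ vanishes on the diagonal, and its $x$-derivative
has the sign of $x-y$. It is therefore nonnegative. Put
$\tilde K(x,v)=K(x,v)-K(x,0)-v\,\partial_2K(x,0)$, which is positive for
$v\neq0$. Since $K(x,0)+W(x,x)\geq e$, every $T$-periodic Lipschitz $p$ satisfies
$E[p;0,T]\geq\int_0^T\tilde K(p,\dot p)\,dt$. Apply this to the functions $p_n$
of Definition~\ref{def:static}.
\end{proof}

\begin{lemma}[Exchange inequality]
\label{lem:exchange}
Let $x,y$ be static extremals and let $\tilde x,\tilde y$ be Lipschitz. Suppose
that on each of two half-lines $(-\infty,-r]$ and $[r,\infty)$ the pair
$(\tilde x,\tilde y)$ equals either $(x,y)$ or $(y,x)$. The choices on the two
half-lines may differ. Then
\[
\int_\R\bigl(L[\tilde x]+L[\tilde y]-L[x]-L[y]\bigr)\,dt\geq0.
\]
\end{lemma}

\begin{proof}
Take $b=-a=r+2$. The restrictions of $\tilde x,\tilde y$ to $[a,b]$ and the two
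return arcs \eqref{eq:return} of $x$ and $y$ form one or two cycles. All
mismatches at the junctions tend to zero. Apply \eqref{eq:cycle} and let
$n\to\infty$.
\end{proof}

\subsection{Nodal domains of the difference of two static extremals}

In all remaining lemmas of the paper we assume $\partial_1\partial_2W>0$. Solve
\eqref{eq:EL} for $\ddot q$ and subtract. The difference $w$ of two extremals
then satisfies
\begin{equation}
\label{eq:lin}
\ddot w(t)=a_1(t)\dot w(t)+a_0(t)w(t)+b_-(t)w(t-1)+b_+(t)w(t+1),
\end{equation}
with bounded continuous coefficients and $b_\pm>0$.

\begin{lemma}[Unique continuation]
\label{lem:uc}
The difference $w$ of two extremals vanishes identically if either
\emph{(a)} $w=\dot w=0$ on $t_0+\Z$ for some $t_0$, or
\emph{(b)} $w=0$ on $I\cup(I+1)$ for some nonempty open interval $I$.
\end{lemma}

\begin{proof}
For (a), apply Gronwall's inequality to $\sup_k(|w(t+k)|+|\dot w(t+k)|)$. In case
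(b), equation \eqref{eq:lin} gives inductively $w=0$ on $I+k$ for every $k\in\Z$,
and (a) applies.
\end{proof}

On the set $\{w\neq0\}$ consider the equivalence relation generated by two rules:
points of the same connected component are equivalent, and $t$ is equivalent to
$t+1$ if $w(t)w(t+1)<0$.

\begin{lemma}[There is only one nodal class]
\label{lem:one}
If $x\neq y$ are static extremals and $w=x-y$, then all points of $\{w\neq0\}$
are equivalent.
\end{lemma}

\begin{proof}
Suppose that $A$ is a class and that $B=\{w\neq0\}\setminus A$ is nonempty. The
functions $\alpha=w1_A$ and $\beta=w1_B$ are nonzero and Lipschitz. They satisfy
$\alpha\beta=0$ and $\alpha(t)\beta(t\pm1)\geq0$. Put $x'=y+\alpha$ and
$y'=y+\beta$; these arise by exchanging $x$ and $y$ on $B$. The sum of the
$K$-terms is unchanged almost everywhere. Integrating $\partial_1\partial_2W$
over a rectangle gives
\[
g:=L[x]+L[y]-L[x']-L[y']
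=\kappa(t)\bigl(\alpha(t)\beta(t-1)+\beta(t)\alpha(t-1)\bigr)\geq0,
\]
where $\inf\kappa>0$. For $h\in\mathcal{C}^\infty_c(\R)$ and $s\in\R$ put
\[
\Delta(h)=\int_\R\bigl(L[x']-L[x'+h]\bigr)\,dt,\qquad
\rho(s)=\min\{\|S_s\alpha\|,\|S_s\beta\|\}.
\]
The pair $(x',y')$ differs from $(y,x)$ by $(\alpha,-\alpha)$, and from $(x,y)$
by $(-\beta,\beta)$. Let $h$ be supported in $[s_-+2,s_+-2]$. Use $(x'+h,y')$
between $s_-$ and $s_+$, and splice it at each end with the nearer of those two
pairs. Lemma~\ref{lem:exchange} and \eqref{eq:splice} yield
\begin{equation}
\label{eq:gain}
\int_{s_-}^{s_+}g\,dt+\Delta(h)\leq C\bigl(\rho(s_-)+\rho(s_+)\bigr).
\end{equation}
The constant does not depend on $h$, which vanishes at the splices. Since $\rho$
is bounded, we conclude that $\int_\R g\,dt<\infty$ and $\sup_h\Delta(h)<\infty$.

We claim that $\rho(s)\to0$ as $|s|\to\infty$. Let $|s_n|\to\infty$. Along a
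subsequence, $S_{s_n}y$ and $S_{s_n}w$ converge in $\mathcal{C}^1_{\mathrm{loc}}$
to $y_*$ and $w_*$, where $y_*$ is an extremal, and $S_{s_n}\alpha$,
$S_{s_n}\beta$ converge locally uniformly to $\alpha_*$, $\beta_*$. The
derivatives of the last two sequences converge boundedly almost everywhere.
Indeed, near a point where $w_*\neq0$, either $S_{s_n}\alpha=S_{s_n}w$ for all
large $n$, or $S_{s_n}\alpha=0$ for all large $n$. At almost every zero of $w_*$
we have $\dot w_*=\dot\alpha_*=0$, and we use $|\dot\alpha|\leq|\dot w|$.

It follows that
\[
\Delta(S_{-s_n}h)\longrightarrow
\int_\R\bigl(L[y_*+\alpha_*]-L[y_*+\alpha_*+h]\bigr)\,dt.
\]
This limit cannot be positive. Otherwise sums of many widely separated translates
of $h$ would make $\Delta$ unbounded. Hence the first variation vanishes at the
Lipschitz function $y_*+\alpha_*$. As in Lemma~\ref{lem:reg}(a), this function is
an extremal. Moreover, $\alpha_*\beta_*=0$, and the integrability of $g$ gives
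$\alpha_*(t+1)\beta_*(t)=0$. If $\beta_*\neq0$ on an interval $I$, then
$\alpha_*=0$ on $I\cup(I+1)$, so $\alpha_*\equiv0$ by Lemma~\ref{lem:uc}(b). Thus
one of $\alpha_*,\beta_*$ is zero, and $\rho(s_n)\to0$ by dominated convergence.
This proves the claim.

Letting $s_\pm\to\pm\infty$ in \eqref{eq:gain}, we get $g=0$ and $\Delta(h)\leq0$
for every $h$. So $x'$ is an extremal and $\alpha(t+1)\beta(t)=0$. Since
$\beta\not\equiv0$, Lemma~\ref{lem:uc}(b) gives $\alpha\equiv0$, a contradiction.
\end{proof}

Fix distinct static extremals $x,y$, and unfold $w=x-y$ onto
$X=\R\times\Z\subset\R^2$:
\[
u(t,k)=u_k(t)=(-1)^kw(t+k),\qquad D(t,k)=(t+1,k-1),\qquad u\circ D=-u.
\]
A \emph{path} is a finite polygonal line made of horizontal segments in $X$ and
vertical unit segments with endpoints in $X$. Its \emph{nodes} are all its points
in $X$. Two paths that meet have a common node. A path is called positive,
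negative or nonpositive if $u$ is so at all its nodes. A \emph{domain} is a
maximal subset of $X$ whose points can be joined by positive paths, or by
negative paths.

The fibers of the map $(t,k)\mapsto t+k$ are the orbits of $D$. The two rules of
the equivalence relation lift to horizontal and vertical steps along which $u$
keeps its sign. By Lemma~\ref{lem:one}, each domain is therefore mapped onto all
of $\{w\neq0\}$. If $\Omega_0$ is a positive domain, the domains are exactly the
sets $\Omega_j=D^j\Omega_0$, $j\in\Z$, and $u$ has sign $(-1)^j$ on $\Omega_j$.
By Lemma~\ref{lem:uc}(b), $t+k$ is unbounded above and below on each domain.

\begin{lemma}[Arrangement of the domains]
\label{lem:plane}
\emph{(a)} A closed nonpositive path has winding number zero about every point of
$X$ where $u>0$. The same holds for $-u$.

\emph{(b)} The domains $\Omega_j$ are distinct. If a path joins $\Omega_i$ to
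$\Omega_j$ and all its nodes lie in $\Omega_i\cup\Omega_j\cup\{u=0\}$, then
$|i-j|\leq1$. In particular, $i=j$ if the two domains have the same sign.
\end{lemma}

\begin{proof}
(a) Positive paths miss the closed path, and join the given point to arbitrarily
distant points.

(b) Let a path $\gamma$ join a point $P$ to $D^nP$, where $n\geq1$. The periodic
curve $\hat\gamma=\bigcup_{m\in\Z}D^{nm}\gamma$ lies in a strip $|t+k|\leq r$ and
separates the two complementary half-planes. Hence it has a node in every domain.

If $\Omega_0=\Omega_n$, then $n$ is even and we can take $\gamma$ positive. Then
$\hat\gamma$ misses $\Omega_1$, which is impossible. So the domains are distinct.
Next, suppose that a path as in the statement starts at $P\in\Omega_i$, with
$n=j-i\geq2$. Continue it in $\Omega_j$ to $D^nP$. The resulting curve
$\hat\gamma$ meets only domains with index congruent to $i$ modulo $n$. It misses
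$\Omega_{i+1}$, which is again impossible.
\end{proof}

\begin{lemma}[Double zeros]
\label{lem:double}
If $w(0)=\dot w(0)=0$, then $w(-1)w(1)<0$.
\end{lemma}

\begin{proof}
With the coefficients of \eqref{eq:lin} evaluated at $t+k$, we have
\begin{equation}
\label{eq:floors}
\ddot u_k-a_1\dot u_k-a_0u_k=-b_-u_{k-1}-b_+u_{k+1}.
\end{equation}
Call $k$ \emph{flat} if $u_k(0)=\dot u_k(0)=0$. We prove that if $k$ is flat and
one of $k\pm1$ is not, then $u_{k-1}(0)u_{k+1}(0)<0$. This is enough. Indeed, by
Lemma~\ref{lem:uc}(a) not all integers are flat, so the assertion excludes two
consecutive flat integers, and it then applies to $k=0$.

The proof of the assertion is unaffected by shifting or reflecting the index $k$,
or by changing the sign of $u$. We take $k=0$.

\emph{Case 1: one of $u_{\pm1}(0)$ is nonzero.} We must exclude $u_{-1}(0)>0$,
$u_1(0)\geq0$. In that situation $\ddot u_0(0)<0$, so $u_0(t)<0$ for
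$0<|t|\leq\eta$, with $\eta$ small. By Lemma~\ref{lem:plane}(b), the segment
$[-\eta,\eta]\times\{0\}$ can be closed by a negative path. That negative path
misses the vertical segment from $(0,-1)$ to $(0,1)$, which therefore crosses the
resulting loop exactly once. By Lemma~\ref{lem:plane}(a), the winding number is
zero at $(0,-1)$. So it is nonzero near $(0,1)$, and the same lemma gives
$u_1\leq0$ near $0$. Thus $1$ is flat.

We also have $u_2\leq0$ near $0$. If $u_2(0)<0$, this follows by continuity.
Otherwise the loop misses the segment from $(0,1)$ to $(0,2)$, and its winding
number is nonzero near $(0,2)$. The right-hand side of \eqref{eq:floors} for
$k=1$ is now positive for small $t>0$. Since $u_1$ has zero Cauchy data,
variation of constants gives $u_1(t)>0$ for small $t>0$, a contradiction.

\emph{Case 2: $u_{\pm1}(0)=0$, and $\dot u_{\pm1}(0)$ are not both zero.} We show
that this cannot happen. By \eqref{eq:floors},
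\[
u_0(t)=-\tfrac16\bigl(b_-(0)\dot u_{-1}(0)+b_+(0)\dot u_1(0)\bigr)t^3+o(t^3).
\]
Hence there are $i,j\in\{-1,0,1\}$ such that, for $0<|t|\leq\eta$, $u_i$ has the
sign of $t$ and $u_j$ has the opposite sign. Namely, take $\{i,j\}=\{-1,1\}$ if
$\dot u_{-1}(0)\dot u_1(0)<0$, and otherwise take $0$ and a neighbor that is not
flat. The path
\[
(-\eta,i)\to(0,i)\to(0,j)\to(\eta,j)
\]
is nonpositive. By Lemma~\ref{lem:plane}(b) it can be closed by a negative path,
and the latter stays at a positive distance from the vertical part. For small
$\varepsilon>0$, the straight segment from $(\varepsilon,i)$ to
$(-\varepsilon,j)$ crosses the loop exactly once. But $u>0$ at both of its
endpoints, contrary to Lemma~\ref{lem:plane}(a).
\end{proof}

\begin{lemma}[The crossing sign]
\label{lem:sigma}
On the set of pairs of static extremals with $x\neq y$ and $x(0)=y(0)$ there is a
function $\sigma(x,y)\in\{-1,1\}$ that is locally constant in the
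$\mathcal{C}^1_{\mathrm{loc}}$ topology and satisfies $\sigma(y,x)=-\sigma(x,y)$.
\end{lemma}

\begin{proof}
Say that a domain \emph{touches} the origin if it contains one of the points
$(0,\pm1)$, or one of the segments $(0,\eta]\times\{0\}$, $[-\eta,0)\times\{0\}$
for some $\eta>0$. If $\dot w(0)\neq0$, choose $\eta$ so that $\dot w\neq0$ on
$[-\eta,\eta]$, and consider the two points $(\pm\eta,0)$. If $\dot w(0)=0$,
consider the two points $(0,\pm1)$ and use Lemma~\ref{lem:double}. In both cases
the two points lie in touching domains of opposite signs.

Any two touching domains are joined through the origin by a path as in
Lemma~\ref{lem:plane}(b). Hence there are exactly two of them, $\Omega_j$ and
$\Omega_{j+1}=D\Omega_j$. Define $\sigma(x,y)$ to be the sign of $u$ on
$\Omega_j$. Interchanging $x$ and $y$ preserves the domains and reverses their
signs, so $\sigma$ is antisymmetric.

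Label the two chosen points $P\in\Omega_j$ and $Q\in\Omega_{j+1}$, and join $DP$
to $Q$ by a path with nodes in $\Omega_{j+1}$. For every nearby pair with
$x(0)=y(0)$, the points $P,Q$ still lie in touching domains, and the signs at $P$
and along this compact path are unchanged. So $\sigma$ is unchanged.
\end{proof}

\subsection{From the crossing sign to periodicity}

Let $M$ be a translation-invariant set of static extremals that is compact in
$\mathcal{C}^1_{\mathrm{loc}}(\R)$. Put $M_c=\{x\in M:x(0)=c\}$. By Tietze's
theorem, $\sigma$ extends to a continuous real function $G$ on
$\{(x,y)\in M^2:x\neq y\}$. Then
\[
F(x,y)=x(0)-y(0)+\mathrm{i}\,G(x,y),\qquad x\neq y,
\]
is continuous and never zero. Consequently, if two orbit arcs $\{S_sx\}$ and
$\{S_ty\}$ are disjoint, then $(s,t)\mapsto F(S_sx,S_ty)$ has winding number zero
along the boundary of the parameter rectangle.

\begin{lemma}[Ordered cross-section]
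\label{lem:section}
Let $z\in M$ be recurrent and nonconstant. After a translation of $z$, the number
$c=z(0)$ is a regular value of $z$, and every sufficiently small open
neighborhood $\Sigma$ of $z$ in $M_c$ has the following properties.
\begin{itemize}
\item[(a)] $\dot x(0)>0$ for all $x\in\Sigma$.
\item[(b)] There is a continuous injective $H:\Sigma\to\R$ with
$\sigma(x,y)=\sign(H(x)-H(y))$ for all distinct $x,y\in\Sigma$.
\item[(c)] There is a neighborhood $\Sigma'\subset\Sigma$ of $z$ such that
$\sigma(y,x)=\sigma(y,z)$ for all $x\in\Sigma'$ and $y\in M_c\setminus\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
By Sard's theorem, $z$ has a regular value $c$ with $\inf z<c<\sup z$. By
recurrence, $\{z>c\}$ has a bounded component. Translate it to $(0,d)$, so that
$\dot z(0)>0>\dot z(d)$. For small $\Sigma$, (a) holds. Also, the first positive
time $d(x)$ at which $x\in\Sigma$ equals $c$ is continuous in $x$, with
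$\dot x(d(x))<0$. By Lemma~\ref{lem:sigma} we may assume that
$\sigma(x,S_{d(y)}y)$ has the same value $\sigma_0$ for all $x,y\in\Sigma$.
Property (c) follows from Lemma~\ref{lem:sigma} and the compactness of
$M_c\setminus\Sigma$.

Let $H_0(x)$ be the maximum of $x$ on $[0,d(x)]$. Take $x\neq y$ in $\Sigma$ with
$H_0(x)\geq H_0(y)$, and let $s_1\in(0,d(x))$ satisfy $x(s_1)=H_0(x)$. We have
$S_sx\neq S_ty$ on the rectangle $[0,s_1]\times[0,d(y)]$. Indeed, equality with
$s>t$ would give $x(s-t)=c$, and equality with $s<t$ would give $t-s=d(y)$ and
$\dot x(0)<0$.

The real part of $F(S_sx,S_ty)$ is $x(s)-y(t)$. It is nonpositive on the side
$s=0$ and nonnegative on the other three sides. At the two ends of the side $s=0$
the values of $F$ are $\mathrm{i}\sigma(x,y)$ and $\mathrm{i}\sigma_0$. If they
were opposite, the winding number would be $\pm1$. Thus $\sigma(x,y)=\sigma_0$.
Antisymmetry now excludes $H_0(x)=H_0(y)$, and $H=\sigma_0H_0$ satisfies (b).
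\end{proof}

By (a), an orbit that comes close to a point of $\Sigma$ passes through $\Sigma$
close to that point.

\begin{lemma}[Recurrence implies periodicity]
\label{lem:PB}
Every recurrent $z\in M$ is periodic.
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:section}. The orbit of $z$ meets $\Sigma'$
in infinitely many points. Choose three of them with
$H(z_-)<H(z_0)<H(z_+)$. Let $\Lambda$ be the compact orbit arc with endpoints
$z_-$ and $z_+$. For $y\in M\setminus\Lambda$, let $\vartheta(y)$ be the increment
of $\arg F(y,\cdot)$ along $\Lambda$ from $z_-$ to $z_+$. The function
$\vartheta$ is continuous. Since $z$ is not periodic, there is $t_0$ such that
$S_tz\notin\Lambda$ for $t\geq t_0$.

The numbers $F(y,z_-)$ and $F(y,z_+)$ have the same real part $y(0)-c$. Thus
$\vartheta(y)\in\pi+2\pi\Z$ if and only if $y\in M_c$ and
$\sigma(y,z_-)\neq\sigma(y,z_+)$. By Lemma~\ref{lem:section}, this says exactly
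that
\begin{equation}
\label{eq:gate}
y\in\Sigma,\qquad H(z_-)<H(y)<H(z_+).
\end{equation}
When $y=S_tz$ satisfies \eqref{eq:gate}, we have $F(y,z_-)=\mathrm{i}$ and
$F(y,z_+)=-\mathrm{i}$, and the common real part passes from negative to positive
values as $t$ increases. The first number crosses the imaginary axis clockwise,
and the second counterclockwise. Hence $\vartheta(S_tz)$ crosses every level of
$\pi+2\pi\Z$ that it meets strictly upwards.

Since $z_0$ is recurrent and satisfies \eqref{eq:gate}, there are infinitely many
such crossings. So $\vartheta(S_tz)\to+\infty$. This is impossible, because
$S_{t_0}z$ is recurrent and $\vartheta$ is continuous at that point.
\end{proof}

\begin{theorem}[Periodicity theorem with time delay]
\label{thm:main}
Assume \emph{(H1)--(H3)}.
\begin{itemize}
\item[(a)] Every bounded recurrent minimizer on $\R$ is periodic and belongs to
$\PP$. The same holds for every recurrent extremal $q$ with
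$\sup_{a<b}|E[q;a,b]|<\infty$.
\item[(b)] There is a periodic extremal $p$ such that
\[
\lim_{T\to\infty}\frac1TJ[p;0,T]=e\leq\liminf_{T\to\infty}\frac1TJ[q;0,T]
\]
for every locally absolutely continuous function $q$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{lem:reg} and~\ref{lem:excess}, it suffices to treat a
recurrent extremal $q$ of bounded excess. Choose $t_n\to\infty$ such that
$S_{t_n}q\to q$, $T_n=t_{n+1}-t_n\to\infty$, and $E[q;0,t_n]$ converges.
Lemma~\ref{lem:loops}, applied to $q_n=S_{t_n}q$, places $q$ in a compact
invariant set of static extremals. By Lemma~\ref{lem:neg} or Lemma~\ref{lem:PB},
according to the sign in (H3), $q$ is periodic. Its excess is bounded, so
$q\in\PP$.

(b) Let $q^T$ solve \eqref{eq:P} with zero data. By Lemmas~\ref{lem:reg}
and~\ref{lem:excess}, a subsequence of $S_{T/2}q^T$ converges, as $T\to\infty$, to
an extremal of bounded excess. Its orbit closure is compact and consists of such
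extremals. By Birkhoff's recurrence theorem it contains a recurrent one, which
belongs to $\PP$ by (a). Lemma~\ref{lem:excess}(b) gives the inequality.
\end{proof}

The next example shows that the restriction to one delay and to first derivatives
is essential in part (a).

\begin{example}[Two delays, or one delay and a second derivative]
\label{ex:sharp}
\upshape
Consider the following Lagrangians and their Fourier symbols:
\begin{align*}
L_1&=q(t)q(t-3)+\varepsilon\bigl(\dot q(t)^2+b\,q(t)q(t-1)\bigr),
&Q_1(\omega)&=\cos3\omega+\varepsilon(\omega^2+b\cos\omega),\\
L_2&=q(t)q(t-1)+\varepsilon\bigl(\ddot q(t)+b\,q(t)\bigr)^2,
&Q_2(\omega)&=\cos\omega+\varepsilon(\omega^2-b)^2.
\end{align*}
Let $\varepsilon>0$ be small, and let $b$ be near $b_1=16\pi^2/27$ in the first
case and near $b_2=5\pi^2$ in the second. The two lowest local minima of the
symbol on $[0,\infty)$ are at points $\omega_1,\omega_2$ near $\pi/3,\pi$ for
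$Q_1$, and near $\pi,3\pi$ for $Q_2$. The difference of the two minimum values,
divided by $\varepsilon$, has a simple zero at $b=b_i$ when $\varepsilon=0$. By
the implicit function theorem there is $b=b(\varepsilon)$ for which both minima
have the same value $\mu$. Expanding $Q_i'=0$ gives, respectively,
\[
\omega_2-3\omega_1=-\tfrac{\sqrt3}{6}\,b_1\varepsilon+O(\varepsilon^2),\qquad
\omega_2-3\omega_1=-96\pi^3\varepsilon+O(\varepsilon^2).
\]
The ratio $\omega_2/\omega_1$ is thus continuous and nonconstant in
$\varepsilon$, and we fix $\varepsilon$ so that it is irrational.

The function $\cos\omega_1t+\cos\omega_2t$ solves the Euler--Lagrange equation of
$L_i-\mu q^2$. A compactly supported variation $h$ changes the action by
$\frac1{2\pi}\int(Q_i-\mu)|\hat h|^2d\omega\geq0$. So this function is a
recurrent minimizer that is not periodic. It remains a minimizer if we make the
Lagrangian coercive by adding the function $U$ of \eqref{eq:ex}, evaluated at the
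present state and at each delayed state. All the delayed couplings here have
positive mixed derivatives.
\end{example}

% ------------------------

\section{Periodic turnpike theorem for problems of the calculus of variations with time delay}
\label{sec:turnpike}

To describe the solutions of \eqref{eq:P} we need a version of Lemma~\ref{lem:PB}
for chain recurrent points. We keep the notation $M$, $F$, and use two standard
facts.

First, suppose that a loop in $\mathbb{C}\setminus\{0\}$ meets the imaginary axis
finitely many times. Its winding number is the sum of
$\pm\frac12\sign(\operatorname{Im})$ over the sign changes of its real part, with
the plus sign for changes from positive to negative.

Second, let a compact invariant set $A\subset M$ attract one of its neighborhoods
uniformly as $t\to+\infty$. Then a chain recurrent point whose orbit tends to $A$
belongs to $A$ \cite{Conley}.

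\begin{lemma}[Chain recurrence near a periodic orbit]
\label{lem:chain}
Let $x$ be chain recurrent in $M$, and suppose that its $\omega$-limit set
contains a nonconstant periodic function $z$. Then $x$ is periodic.
\end{lemma}

\begin{proof}
Suppose not. Let $\Gamma$ be the orbit of $z$ and $P$ its least period. Apply
Lemma~\ref{lem:section}, taking $\Sigma$ so small that
$\overline\Sigma\cap\Gamma=\{z\}$. By means of $H-H(z)$, identify a compact
neighborhood $\Sigma_0\subset\Sigma'$ of $z$ in $M_c$ with a subset of $\R$, so
that $z=0$. For $y$ near $z$, the time $P(y)$ of first return to $\Sigma$ is
continuous and close to $P$. The return map $\Pi y=S_{P(y)}y$ is a homeomorphism
between neighborhoods of $0$ in $\Sigma_0$, and $\Pi0=0$.

\emph{Step 1: $\Pi$ is increasing near $0$.} For $y\neq y'$ near $0$, consider
$F(S_sy,S_ty')$ on $[0,P(y)]\times[0,P(y')]$. The equality $S_sy=S_ty'$ is
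possible only at the corners $(P(y),0)$ and $(0,P(y'))$. In a punctured
neighborhood of each of these corners in the rectangle, the real part
$y(s)-y'(t)$ has a strict sign. We cut off these corners without creating any
sign change. The winding number along the remaining boundary is zero.

The sign changes in the interiors of opposite sides occur at the same parameter
values, and they are finite in number because $c$ is a regular value of $z$. Their
contributions cancel by Lemma~\ref{lem:section}(c). The corners $(0,0)$ and
$(P(y),P(y'))$ contribute $-\frac12\sigma(y,y')$ and
$\frac12\sigma(\Pi y,\Pi y')$. Hence $\sigma(\Pi y,\Pi y')=\sigma(y,y')$.

\emph{Step 2: $\Gamma$ attracts from one side.} The orbit of $x$ visits
$\Sigma_0$ at arbitrarily late times, at nonzero points tending to $0$. We may
suppose that infinitely many of these points are positive; the other case is
symmetric. Choose a visit $y_0$ close to $0$ and a later visit $y_1$ with
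$0<y_1<y_0$. If $\Pi y_1>y_1$, then all earlier visits $\Pi^{-n}y_1$ lie in
$(0,y_1)$, which is false for $y_0$. Also $\Pi y_1\neq y_1$, since $x$ is not
periodic. Hence the later visits $\Pi^ny_1$ decrease, and their limit must be
$0$. By Step~1, $\Pi^n\to0$ uniformly on $\Sigma_0\cap[0,y_1]$.

\emph{Step 3: the two sides of $\Gamma$ are separated in $M$.} For
$y\in M\setminus\Gamma$, let $\nu(y)$ be the winding number of
$t\mapsto F(y,S_tz)$, $0\leq t\leq P$. It is locally constant, and hence constant
along orbits. For $y\in\Sigma_0\setminus\{0\}$,
\[
\nu(y)=\frac12\sum_{0\leq t<P,\ z(t)=c}\sign(\dot z(t))\,\sigma(y,S_tz)
=\nu_0+\frac12\sigma(y,z),
\]
where $\nu_0$ does not depend on $y$, by Lemma~\ref{lem:section}(c). Thus
$\nu(y)=\nu(x)$ exactly for the positive points $y$ of $\Sigma_0$. The set
\[
A=\Gamma\cup\{y\in M\setminus\Gamma:\nu(y)\neq\nu(x)\}
\]
is compact and invariant, and $x\notin A$. The closure of $M\setminus A$ meets
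$A$ only in $\Gamma$. A point of $M\setminus A$ sufficiently close to $A$ is
therefore close to $\Gamma$, and within time $2P$ its orbit reaches $\Sigma_0$
near $0$. It does so at a positive point, because it has $\nu=\nu(x)$. By Step~2,
$A$ attracts a neighborhood uniformly, and the orbit of $x$ tends to $A$. Chain
recurrence gives $x\in A$, a contradiction.
\end{proof}

\begin{definition}[Exceptional times]
Let $\varepsilon,\ell>0$ and let $q$ be defined on $[0,T]$. A time
$t\in[\ell,T-\ell]$ is $(\varepsilon,\ell)$-exceptional if
\begin{equation}
\label{eq:far}
\max_{|s|\leq\ell}|q(t+s)-p(s)|\geq\varepsilon\quad\text{for every }p\in\PP.
\end{equation}
\end{definition}

\begin{theorem}[Periodic turnpike theorem with time delay]
\label{thm:turnpike}
Assume \emph{(H1)--(H3)} and fix $R,\varepsilon,\ell>0$. Let $q$ be a solution of
\eqref{eq:P} with $|\delta|,|\xi|\leq R$, or any minimizer on $[0,T]$ with
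$|q|\leq R$.
\begin{itemize}
\item[(a)] The set of $(\varepsilon,\ell)$-exceptional times has measure $o(T)$
as $T\to\infty$, uniformly in $q$.
\item[(b)] If $\PP$ contains no constant, or if $\partial_1\partial_2W<0$, this
measure is bounded independently of $T$ and $q$. In these cases every bounded
minimizer $q$ on $[0,\infty)$ satisfies
\[
\lim_{t\to\infty}\ \inf_{p\in\PP}\ \max_{|s|\leq\ell}|q(t+s)-p(s)|=0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Extend each $q|_{[0,T-1]}$ to $\R$ by constants. By Lemma~\ref{lem:reg}, all the
extensions lie in one compact space $Lip_C$. Let $\mathcal{F}\subset Lip_C$ be
the set of functions that satisfy \eqref{eq:far} at $t=0$. It is closed and
disjoint from $\PP$.

(a) Suppose that $T_n\to\infty$ and that the exceptional set of $q_n$ has measure
at least $\eta T_n$, where $\eta>0$. Let $\mu_n$ be the distribution of $S_tq_n$
for $t$ uniform in $[\sqrt{T_n},T_n-\sqrt{T_n}]$. A subsequence converges weakly
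to a translation-invariant probability measure $\mu$, and
$\mu(\mathcal{F})\geq\eta$ because $\mathcal{F}$ is closed. By
Lemmas~\ref{lem:reg} and~\ref{lem:excess}, the support of $\mu$ consists of
extremals of bounded excess. By Poincar\'e's recurrence theorem, $\mu$-almost all
of them are recurrent. These belong to $\PP$ by Theorem~\ref{thm:main}, so
$\mu(\mathcal{F})=0$, a contradiction.

(b) Suppose that the measures of the exceptional sets of $q_n$ tend to infinity.
For suitable $k_n\to\infty$ we can choose $k_n$ exceptional times of $q_n$ at
distance at least $k_n$ from each other and from the endpoints. At these times
the pairs $(S_tq_n,E[q_n;1,t])$ lie in a fixed compact metric space, by
Lemma~\ref{lem:excess}. So for two of them, $a_n<b_n$, the distance between the
pairs tends to zero. Along a subsequence,
\[
S_{a_n}q_n\to x,\qquad S_{b_n}q_n\to x,\qquad E[q_n;a_n,b_n]\to0,
\qquad x\in\mathcal{F}.
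\]
By Lemma~\ref{lem:loops}, $x$ is chain recurrent in a compact invariant set of
static extremals.

If $\partial_1\partial_2W<0$, then $x$ is constant by Lemma~\ref{lem:neg}.
Otherwise, the $\omega$-limit set of $x$ contains a recurrent function $z$. By
Lemma~\ref{lem:PB}, $z$ is periodic. It belongs to $\PP$, so it is nonconstant,
and Lemma~\ref{lem:chain} shows that $x$ is periodic. In both cases $x$ is a
periodic static extremal. Hence $x\in\PP$, contrary to $x\in\mathcal{F}$.

Finally, a bounded minimizer on $[0,\infty)$ is Lipschitz. Each late
$(\varepsilon,\ell)$-exceptional time is therefore the center of an interval of
fixed length consisting of $(\varepsilon/2,\ell)$-exceptional times. By the bound
just proved, the $(\varepsilon,\ell)$-exceptional times form a bounded set, for
every $\varepsilon>0$.
\end{proof}

\begin{example}
\upshape
Return to the Lagrangian \eqref{eq:ex}. Every constant has nonnegative cost. The
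mean cost of $\cos\omega t$ is $(\omega^2+2\lambda\cos\omega)/4$, which is
negative for $\omega=3\pi/4$. So $\PP$ contains no constant, and
Theorem~\ref{thm:turnpike}(b) applies. For any history and endpoint, the
solutions of \eqref{eq:P} follow nonconstant periodic motions outside a set of
times of bounded measure. The extremal \eqref{eq:qp} conserves
\eqref{eq:energy}, but by Theorem~\ref{thm:main} it is not a minimizer.
\end{example}

\begin{remark}
\upshape
Lemma~\ref{lem:one} uses both (H3) and the additive form \eqref{eq:J}. We make no
claim about Lagrangians that couple $\dot q(t)$ with delayed arguments, or for
which $\partial_1\partial_2W$ changes sign.
\end{remark}

% ------------------------

\end{document}
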